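\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\PP}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\negl}{O(\sigma^\infty)}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Every Other Point: The Critical Learning Rates for\\ Memorization in Denoising Score Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Marion, Biau and Boyer showed that a two-layer ReLU network, trained by denoising score matching on $n$ real data points at noise level $\sigma$, cannot settle at a minimum of very small excess risk when the learning rate exceeds a multiple of $\sigma^2$. We determine how far this statement can be pushed. The critical order is $\sigma^8$. In their model, at fixed width and for samples without a far outlier, a polynomial lower bound on the excess risk persists down to learning rates of order $\sigma^8\log^2(1/\sigma)$. At order $\sigma^8$, stable minima with exponentially small risk exist. With an affine skip connection we obtain the whole phase diagram. The best normalized excess risk of a stable minimum is a staircase with levels $1$, $\lfloor n/2\rfloor/n$ and $0$, and steps at $\sigma^4$ and $\sigma^8$. On the middle level, no stable minimum of any width memorizes two neighboring points, even partially, and some stable minimum memorizes exactly every other point.
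\end{abstract}

\section{Introduction}

Diffusion models \citep{song2019,ho2020} rely on a network fitted by denoising score matching \citep{vincent2011}. On a finite sample, the exact minimizer of this objective makes the sampler return training points \citep{li2024}. It is therefore important to know what keeps training away from that minimizer.

\citet{wu2025} proposed the learning rate as an answer. Gradient methods with step $\eta$ can only rest at minima whose curvature is of order at most $1/\eta$. For one-dimensional data, two-layer ReLU networks and small noise $\sigma$, they proved that if $\eta\gtrsim\sigma^2$, then every stable minimum has excess risk at least a power of $\sigma$. With their choice of weight bound, this power is $\sigma^{20}$.

Two questions remain. First, the condition $\eta\gtrsim\sigma^2$ comes with no converse, so the true threshold is unknown. Second, the zero score has excess risk about $\sigma^{-2}$. A bound of order $\sigma^{20}$ thus leaves open whether a stable minimum fits none, some or nearly all of the training points.

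\paragraph{Contributions.} We answer the first question in the model of \citet{wu2025}, and both questions when that model is given an affine skip connection.

\begin{theorem}[informal]
Fix a sample of $n$ points on the line and let $\sigma\to0$.
\begin{enumerate}
\item In the model of \citet{wu2025}, at fixed width and if the sample has no far outlier, stable minima have at least polynomial excess risk when $\eta\gtrsim\sigma^8\log^2(1/\sigma)$. When $\eta\lesssim\sigma^8$, some have exponentially small risk.
\item With a skip connection, the largest number of points memorized by a stable minimum is
\[
0\quad\text{if }\eta\gg\sigma^4,\qquad
\lceil n/2\rceil\quad\text{if }\sigma^8\ll\eta\lesssim\sigma^4,\qquad
n\quad\text{if }\eta\lesssim\sigma^8 .
\]
\end{enumerate}
\end{theorem}

The exponent $8$ comes from the first-order optimality conditions. A denoiser that memorizes two neighbors is flat at both and must climb in between. A ramp of bounded slope already gives exponentially small risk. Such a ramp is never stationary, because both of its ends are pushed toward the midpoint until its width is of order $\sigma^2$. The resulting curvature is of order $\sigma^{-8}$. A ramp that passes through a data point behaves differently: steepening it increases the loss at that point, and this holds it in place. Giving up every second point therefore produces much flatter minima. The resulting plateau at one half is not a limit of capacity, since it persists at every width.

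Sections~\ref{sec:dsm} and~\ref{sec:net} give the setting. Section~\ref{sec:shape} describes stationary denoisers, and Section~\ref{sec:main} states the main results. Section~\ref{sec:conclusion} discusses their limits.

\section{Related work}

\paragraph{Large learning rates and minima stability.}
The link between step size and curvature at a stable minimum is developed by \citet{wu2018}. \citet{mulayoff2021} and \citet{qiao2024} turn it into a bound on the weighted total variation of the derivative of a univariate ReLU network. \citet{wu2025} bring this method to score matching, and theirs is the closest work to ours. Our Hessian estimate is a variant of these arguments. The new ingredient is the analysis of critical points. We know of no earlier sharpening of, or converse to, the threshold of \citet{wu2025}; see \citet{marion2026} for a recent overview.

\paragraph{Memorization during training.}
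Another line of work studies the time at which memorization begins \citep{bonnaire2025,favero2025}, recently with feature learning \citep{wucao2026}. \citet{sule2026} relate memorization to the curvature of the loss with respect to the input. We study possible limits of training and curvature with respect to the parameters. \citet{zeno2023} describe minimum-norm shallow ReLU denoisers with a skip connection.

\paragraph{Free-knot splines and loss landscapes.}
Univariate ReLU networks are linear splines with free knots. The piecewise orthogonality conditions that we use, and the continuity of best approximants, are classical \citep{chui1977,barrow1978}. We transfer minima to wider networks by the unit replication of \citet{fukumizu2000}. Skip connections are known to change the landscape in other problems \citep{drabik2026,zimmermann2026}.

\section{Denoising score matching and memorized points}\label{sec:dsm}

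\paragraph{Risk.} Fix a sample $x_1<\dots<x_n$ with $n\ge8$. Put $\Delta_i=x_{i+1}-x_i$, $\Delta=\min_i\Delta_i$ and $\bar x_i=(x_i+x_{i+1})/2$. Let $Y=X+\sigma Z$, where $X$ is uniform on the sample and $Z$ is an independent standard Gaussian. The fixed signal factor $\mu$ of \citet{wu2025} is absorbed into the $x_i$. The risk of a score $s$ is
\[
\cR_n(s)=\E\big[(s(Y)+Z/\sigma)^2\big]=\frac1{n\sigma^2}\sum_{i=1}^ne_i,
\qquad e_i=\E\big[(\sigma s(x_i+\sigma Z)+Z)^2\big].
\]

\paragraph{Denoisers.} The denoiser of $s$ is $f(y)=y+\sigma^2s(y)$, and $e_i=\sigma^{-2}\E[(f(x_i+\sigma Z)-x_i)^2]$. Let $\varphi_i$ be $1/n$ times the density of $\mathcal N(x_i,\sigma^2)$, so that $Y$ has density $p=\sum_i\varphi_i$. The empirical optimal score $s^\star$ has denoiser $f^\star(y)=\E[X\mid Y=y]=\sum_ix_i\varphi_i(y)/p(y)$. With $r=f-f^\star$, we have
\begin{equation}\label{eq:basic}
\sigma^4\big(\cR_n(s)-\cR_n(s^\star)\big)=\cE(f):=\int r^2p,
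\qquad f^{\star\prime}(y)=\sigma^{-2}\,\V[X\mid Y=y].
\end{equation}
Let $f_0$ equal $x_i$ within $\Delta/4$ of each $x_i$, interpolate linearly in between, and be constant outside. It has $2n-2$ kinks and risk at most $e^{-c/\sigma^2}$ for small $\sigma$. In particular $\cR_n(s^\star)\le e^{-c/\sigma^2}$.

\paragraph{Memorized points.} As $\sigma\to0$, we have $e_i\to0$ for $s^\star$, whereas $e_i\to1$ for any fixed Lipschitz score. For $\delta\in(0,1)$, we call $x_i$ \emph{$\delta$-memorized} if $e_i\le1-\delta$. Small values of $\delta$ detect even slight memorization.

\section{Network classes and stability}\label{sec:net}

\paragraph{Models.} Given fixed signs $\varepsilon_\ell\in\{\pm1\}$, consider
\[
s_\theta(y)=\frac1m\sum_{\ell=1}^mw_\ell\,(\varepsilon_\ell y+\beta_\ell)_++\frac{v_0+v_1y}{\sqrt m}.
\]
In the \emph{skip} class, $w$, $\beta$ and $v$ are trained. The \emph{plain} class is that of \citet{wu2025}: $v$ is frozen at $0$ and $|w_\ell|<A$, where $A\ge\sigma^{-6}$ grows at most polynomially in $1/\sigma$. Write $\gamma_\ell=\sigma^2w_\ell/m$ and $\tau_\ell=-\varepsilon_\ell\beta_\ell$. Neuron $\ell$ contributes $\gamma_\ell|y-\tau_\ell|$ to the denoiser on the half-line $H_\ell=\{y:\varepsilon_\ell(y-\tau_\ell)>0\}$.

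\paragraph{Stable minima.} As in \citet{wu2025}, a learning rate $\eta$ means a gradient step of size $m\eta$. Define the sharpness
\[
S(\theta)=m\,\lambda_{\max}\big(\nabla^2\cR_n(\theta)\big).
\]
A local minimum is \emph{$\eta$-stable} if $\eta S(\theta)\le2$. For gradient descent on $\cR_n$, this is equivalent to linear stability. It is also the only consequence of linear stability under SGD that \citet{wu2025} use.

\section{Shape of stationary denoisers}\label{sec:shape}

A \emph{kink} of $f$ is a point where its slope changes, and a \emph{piece} is a maximal interval on which it is affine. For an interval $I$, let $P_I$ be the best affine approximation of $f^\star$ in $L^2(p\mathbf 1_I)$. At a critical point with $w_\ell\ne0$, differentiation in $w_\ell$ and $\beta_\ell$ gives
\begin{equation}\label{eq:first}
\int_{H_\ell}rg\,p=0\qquad\text{for every affine }g.
\end{equation}
In the skip class we also have $\int rg\,p=0$. Every kink carries a neuron with $w_\ell\neq0$, so taking differences shows that $f=P_I$ on every piece $I$. We call a continuous piecewise affine function with this property \emph{stationary}.

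Let $h=\sigma^2\log^2(1/\sigma)$. An interval $I$ is \emph{$i$-pure} if
\[
\dist(x_j,I)^2\ge\dist(x_i,I)^2+h\qquad\text{for all }j\ne i.
\]
For such an interval, $P_I$ is very close to the constant $x_i$ (Lemma~\ref{lem:pure}).

\begin{proposition}\label{prop:shape}
Let $\delta\in(0,1)$, choose $T$ with $\E[Z^2;|Z|\le T]>1-\delta$, and put $W_i=[x_i-T\sigma,x_i+T\sigma]$. For $\sigma$ small enough, depending only on the sample and on $\delta$ and $T$, every stationary $f$ is increasing, satisfies $\sum_ie_i\le n$, and has the following properties.
\begin{enumerate}
\item[(a)] If $x_i$ is $\delta$-memorized, some $i$-pure piece meets $W_i$.
\item[(b)] If $x_i$ and $x_{i+1}$ are both $\delta$-memorized, some piece lies within $O(\sigma)$ of $\bar x_i$, has length at most $9\sigma^2/\Delta_i$, and has slope at least $\Delta_i^2/(36\sigma^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
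We use Lemmas~\ref{lem:pure} and~\ref{lem:ramp} of Appendix~\ref{app:aux}. All slopes are positive by Lemma~\ref{lem:pure}(a). On each piece, $P_I$ predicts $X$ at least as well as the identity does, so $\sum_ie_i\le n$. Monotonicity gives $e_j\ge(f(x_j)-x_j)^2/(2\sigma^2)$, hence $f(x_j)=x_j+O(\sigma)$.

Let $V_j$ be the $2\sqrt h$-neighborhood of $x_j$. A piece that meets $V_j$ is either $j$-pure, with slope $o(1)$, or comes within $3\sqrt h$ of another sample point. In the second case it covers a length $\Delta/2$ of $[x_1,x_n]$, so its slope is $O(1)$ by monotonicity. Thus $f=x_j+o(1)$ on $V_j$. A piece that meets $W_i$ and is not $i$-pure meets some $V_j$ with $j\ne i$. Therefore
\begin{equation}\label{eq:slopeone}
\text{every piece meeting $W_i$ is $i$-pure or has slope $1+o(1)$.}
\end{equation}
If no $i$-pure piece meets $W_i$, then $(f(x_i+\sigma z)-x_i)/\sigma=t+z+o(1)$ for $|z|\le T$, with $t$ independent of $z$. This gives $e_i\ge\E[Z^2;|Z|\le T]-o(1)>1-\delta$ and proves (a).

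For (b), take $y_1\in W_i$ and $y_2\in W_{i+1}$ in the pure pieces given by (a). Let $I$ be a piece on which $f$ takes the value $\bar x_i$. It is not pure, so $I\subset[y_1,y_2]$. By monotonicity, Lemma~\ref{lem:ramp} applies to $P_I$. The left side of \eqref{eq:forces} vanishes, so $y_-=y_+$, and \eqref{eq:bary} gives $|I|=O(\sigma)$. As $I$ is not pure, it lies within $O(\sigma)$ of $\bar x_i$. A second use of \eqref{eq:bary} gives $|I|\le(8+o(1))\sigma^2/\Delta_i$.

Let $K$ be the slope on $I$. If $K|I|\ge\Delta_i/4$, we are done. Otherwise $|f-\bar x_i|\le\Delta_i/4$ on $I$. By Lemma~\ref{lem:pure}(a), $K=f^{\star\prime}(\xi)$ for some $\xi$ between two points of $I$ where $f=f^\star$. Then $|f^\star(\xi)-\bar x_i|\le\Delta_i/4$, so every sample point is at distance at least $\Delta_i/4$ from $f^\star(\xi)$. By \eqref{eq:basic}, $K\ge\Delta_i^2/(16\sigma^2)$.
\end{proof}

\section{Learning rate and memorization}\label{sec:main}

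We first turn steepness into sharpness. The remaining proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:skip}
Let $\delta\in(0,1)$. There are $c,\sigma_0>0$, depending only on $\delta$ and the sample, such that the following holds for $\sigma\le\sigma_0$ at every critical point $\theta$ of the skip class, of any width.
\begin{enumerate}
\item[(i)] If some point is $\delta$-memorized, then $S(\theta)\ge c\sigma^{-4}$.
\item[(ii)] If $\mathcal M$ is the set of $i$ such that $x_i$ and $x_{i+1}$ are both $\delta$-memorized, then
\[
S(\theta)\ge\frac1{2^{10}\sigma^8}\Big(\sum_{i\in\mathcal M}\frac{\min(i,n-i)}n\,\Delta_i^2\Big)^2 .
\]
\end{enumerate}
\end{theorem}

For equally spaced points that are all memorized, the bound in (ii) has order $n^2\Delta^4\sigma^{-8}$. This is attained up to a universal constant (Appendix~\ref{app:examples}). The next result shows that both exponents are optimal for every sample. Its examples belong to the plain class.

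\begin{theorem}\label{thm:examples}
Fix $m\ge2n+1$ and suppose that each sign occurs at least three times among the $\varepsilon_\ell$. There are $c,C>0$ such that, for small $\sigma$, there exist $\theta_{\rm half}$ and $\theta_{\rm full}$ with $v=0$ that are local minima in both classes and satisfy:
\begin{enumerate}
\item[(i)] $S(\theta_{\rm half})\le C\sigma^{-4}$, and at $\theta_{\rm half}$ we have $e_i=\mathbf 1_{\{i\text{ even}\}}+O\big(\sigma\sqrt{\log(1/\sigma)}\big)$ for all $i$;
\item[(ii)] $S(\theta_{\rm full})\le C\sigma^{-8}$ and $\cR_n(\theta_{\rm full})\le e^{-c/\sigma^2}$.
\end{enumerate}
\end{theorem}

Part (i) also shows that excess risk is a poor certificate against memorization. The minimum $\theta_{\rm half}$ has excess risk of the same order as the zero score, yet it denoises half of the sample almost perfectly.

A set of indices with no two consecutive elements omits at least $\lfloor n/2\rfloor$ indices. Since $\delta$ is arbitrary, the two theorems give the phase diagram.

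\begin{corollary}\label{cor:stairs}
In the skip class, with width and signs as in Theorem~\ref{thm:examples}, let $\rho$ be the infimum of $\sigma^2(\cR_n(\theta)-\cR_n(s^\star))$ over $\eta$-stable minima. There is $c>0$ such that, as $\sigma\to0$,
\[
\rho\longrightarrow
\begin{cases}
1&\text{if }\eta/\sigma^4\to\infty\text{ and stable minima exist},\\
\lfloor n/2\rfloor/n&\text{if }\eta/\sigma^8\to\infty\text{ and }\eta\le c\sigma^4,\\
0&\text{if }\eta\le c\sigma^8.
\end{cases}
\]
\end{corollary}

In the plain class, the residual need not be orthogonal to affine functions. This leaves a Lagrange multiplier that can hold an individual ramp open. We show that it cannot hold all of them open at very small risk, provided neither extreme point is a far outlier:
\begin{equation}\label{eq:outlier}
\Delta_1<\sum_{i=3}^{n-1}(x_i-x_2),\qquad \Delta_{n-1}<\sum_{i=2}^{n-2}(x_{n-1}-x_i).
\end{equation}
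For i.i.d.\ data from a non-atomic law of finite variance, the left sides are $o(\sqrt n)$ in probability and the right sides grow at least linearly. So \eqref{eq:outlier} holds with probability tending to one.

\begin{theorem}\label{thm:plain}
Assume \eqref{eq:outlier} and fix the width $m$. There is $\nu>0$ such that, if $\sigma\le1/\nu$ and
\[
\eta\ge\nu\,\sigma^8\log^2(1/\sigma),
\]
then every $\eta$-stable minimum of the plain class satisfies $\cR_n(\theta)-\cR_n(s^\star)\ge\sigma^\nu$.
\end{theorem}

Together with Theorem~\ref{thm:examples}(ii), this identifies the critical exponent in the model of \citet{wu2025}. For $\eta=\sigma^\alpha$, a polynomial lower bound on the excess risk holds when $\alpha<8$ and fails when $\alpha>8$.

\section{Conclusion}\label{sec:conclusion}

Stability excludes full memorization for learning rates far below $\sigma^2$, down to $\sigma^8$. Between $\sigma^8$ and $\sigma^4$, it still allows half of the sample to be memorized.

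These results have limits. They concern exact critical points, and so they constrain the limits of training but not its iterates. Indeed, $f_0$ has bounded slopes and exponentially small risk, but is not stationary. Our examples are linearly stable for gradient descent, and we do not study them under minibatch noise. In the plain class we obtain the critical exponent but not the height of the plateau. The constant $\nu$ is not explicit and may depend on the width, so Theorem~\ref{thm:plain} does not subsume the explicit bound of \citet{wu2025} for $\eta\gtrsim\sigma^2$. Finally, it would be interesting to know what replaces the exclusion of neighbors in higher dimension.

\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

\paragraph{Organization and notation.} Appendix~\ref{app:aux} contains five lemmas, and Appendix~\ref{app:proofs} proves the three theorems. Throughout, $\sigma$ is small and $U=\log(1/\sigma)$. A quantity is \emph{negligible}, written $\negl$, if it is $O(\sigma^k)$ for every $k$. We write $a\preceq b$ if $a\le\sigma^{-C}b$ for a constant $C$. ``Bounded'' means bounded independently of $\sigma$. For affine $g$, put $\|g\|=|g(0)|+|g'|$. Constants depend on the width only in Lemma~\ref{lem:embed} and in Appendices~\ref{app:examples} and~\ref{app:plain}.

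\section{Auxiliary lemmas}\label{app:aux}

\begin{lemma}\label{lem:weight}
Let $\varrho$ be $p$ or one of the $\varphi_i$, and let $I$ be an interval.
\begin{enumerate}
\item[(a)] If $g\ne0$ is affine and nonnegative on $I$, the barycenter of $g\varrho\mathbf 1_I$ is at distance $\succeq\min(|I|,1)$ from each bounded endpoint of $I$.
\item[(b)] If $|I|\succeq1$ and $y\in I$ is bounded, then $\int_Ig^2\varrho\succeq\|g\|^2\varrho(y)$ for all affine $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
On bounded sets, $\log\varrho$ is $C\sigma^{-2}$-Lipschitz. Put $d=\min(|I|/2,\sigma^2)$. If $a$ is the left endpoint, the $g\varrho$-mass of $[a,a+d]$ is at most a constant times that of $[a+d,a+2d]$. So a constant fraction of the total mass lies beyond $a+d$, which gives (a). For (b), integrate over a subinterval of length $d$ containing $y$.
\end{proof}

The next lemma holds whenever purity is defined with an $h\le\sigma^2U^2$ such that $h/(\sigma^2U)\to\infty$.

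\begin{lemma}\label{lem:pure}
\textup{(a)} The line $P_I$ meets $f^\star$ at two distinct interior points of $I$. Its slope is therefore $f^{\star\prime}(\xi)>0$ for some $\xi$ between them.
\textup{(b)} Uniformly over $i$-pure intervals, $\|P_I-x_i\|=\negl$.
\end{lemma}

\begin{proof}
The analytic function $P_I-f^\star$ is nonzero and orthogonal to affine functions on $I$. It thus changes sign at least twice, which gives (a).

For (b), let $D=\{y:(y-x_j)^2\ge(y-x_i)^2+h/2\text{ for all }j\ne i\}$. On $D$, each ratio $\varphi_j/\varphi_i$ is at most $e^{-h/(4\sigma^2)}$, and at most $e^{-c|y|/\sigma^2}$ for large $|y|$. Hence $|f^\star(y)-x_i|+(1+|y|)f^{\star\prime}(y)$ is negligible on $D$. If $I\subset D$, the claim follows from (a), because either $0$ lies between the two meeting points or one of them has absolute value at most $|\xi|$.

Otherwise $|I|\ge ch$, and the point $y_I$ of $I$ nearest to $x_i$ lies in $[x_1,x_n]$. Since projection is a contraction,
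\[
\int_I(P_I-x_i)^2p\le\int_I(f^\star-x_i)^2p\le C\sum_{j\ne i}\int_I\varphi_j\le C\sum_{j\ne i}\sup_I\varphi_j=\negl\,p(y_I).
\]
Lemma~\ref{lem:weight}(b) concludes.
\end{proof}

The residual on a ramp acts like two opposite forces, applied near its two ends.

\begin{lemma}\label{lem:ramp}
Fix $T$. Let $I=[a,b]\subset[x_i-T\sigma,x_{i+1}+T\sigma]$, and let $F$ be affine with
\[
x_i-\omega\le F(a)\le\bar x_i\le F(b)\le x_{i+1}+\omega,\qquad0\le\omega=\negl .
\]
There are numbers $M_-\succeq\int_I\varphi_i$, $M_+\succeq\int_I\varphi_{i+1}$ and $y_\pm$ such that, for all affine $g$,
\begin{equation}\label{eq:forces}
\int_I(F-f^\star)g\,p=M_-g(y_-)-M_+g(y_+).
\end{equation}
Moreover, up to negligible terms,
\begin{equation}\label{eq:bary}
|y_--a|\le\min\Big(C\sigma,\frac{2\sigma^2}{(a-x_i)_+}\Big),\qquad
|b-y_+|\le\min\Big(C\sigma,\frac{2\sigma^2}{(x_{i+1}-b)_+}\Big).
\end{equation}
\end{lemma}

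\begin{proof}
We have $(F-f^\star)p=\sum_{j\le i}(F-x_j)\varphi_j-\sum_{j>i}(x_j-F)\varphi_j$. Let $M_-,y_-$ be the mass and barycenter on $I$ of the first sum, and $M_+,y_+$ those of the second. By symmetry it suffices to treat the first.

On $I$ it equals $(u+\negl)\varphi_i$, where $u=F-x_i+\omega\ge\Delta_i(y-a)/(2|I|)$. Lemma~\ref{lem:weight}(a) with $g=1$ gives $\int_Iu\varphi_i\succeq\int_I\varphi_i$. So $M_-\succeq\int_I\varphi_i$, and $y_-$ differs negligibly from the barycenter of $u\varphi_i\mathbf 1_I$.

Write $y=a+t$ with $t>0$. Since $u(a+t)/t$ is nonincreasing, the ratio of $u\varphi_i\mathbf 1_I$ to $te^{-(t-T\sigma)^2/(2\sigma^2)}$ is nonincreasing. If $a>x_i$, so is its ratio to $te^{-t(a-x_i)/\sigma^2}$. Multiplying a density by a nonincreasing function cannot increase its mean. The means of these two densities are $C\sigma$ and $2\sigma^2/(a-x_i)$.
\end{proof}

\begin{lemma}\label{lem:hessian}
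In both classes, for any set $J$ of neurons for which the right side is positive,
\begin{equation}\label{eq:lowerS}
S(\theta)\ge\frac2{\sigma^4}\Big[\Big(\sum_{\ell\in J}|\gamma_\ell|\,\PP(Y\in H_\ell)\Big)^2-\sum_{\ell\in J}|\gamma_\ell\,r(\tau_\ell)|\,p(\tau_\ell)\Big].
\end{equation}
At a critical point with all $\gamma_\ell\ne0$ and all $\tau_\ell$ bounded,
\begin{equation}\label{eq:upperS}
S(\theta)\le C+\frac{2m}{\sigma^4}\Big[\sum_\ell\gamma_\ell^2+\max_\ell|\gamma_\ell\,r(\tau_\ell)|\,p(\tau_\ell)\Big].
\end{equation}
\end{lemma}

\begin{proof}
We have $\partial_{\beta_\ell}\cR_n=2\sigma^{-4}\gamma_\ell\int_{H_\ell}rp$. The Hessian is $2\E[\nabla_\theta s_\theta(Y)\nabla_\theta s_\theta(Y)^\top]$ plus two kinds of entries:
\[
2\sigma^{-4}\gamma_\ell\,r(\tau_\ell)p(\tau_\ell)\ \text{ at }(\beta_\ell,\beta_\ell),
\qquad \frac2{m\sigma^2}\int_{H_\ell}rp\ \text{ at }(w_\ell,\beta_\ell)\text{ and }(\beta_\ell,w_\ell).
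\]
For \eqref{eq:lowerS}, move $\beta_\ell$ by $\sign\gamma_\ell$ for each $\ell\in J$. This direction has squared norm at most $m$, and the derivative of $s_\theta$ along it is $\sigma^{-2}\sum_J|\gamma_\ell|\mathbf 1_{H_\ell}$. Now apply Jensen's inequality. For \eqref{eq:upperS}, the extra mixed entries vanish by \eqref{eq:first}, and we bound the first matrix by its trace.
\end{proof}

Let $\mathcal F_k$ be the set of splines $g+\sum_{j\le k}d_j(y-t_j)_+$ with $g$ affine. A \emph{spline minimum} is a spline with exactly $k$ kinks that locally minimizes $\cE$ in the parameters $(g,d,t)$. Its kink $t_j$ is \emph{good} if $d_j\,r(t_j)<0$. Three good kinks suffice both to absorb extra neurons and to replace the skip connection.

\begin{lemma}\label{lem:embed}
Let $f$ be a spline minimum with $k\le m-3$ bounded kinks. Suppose three of them are good and at mutual distances at least $c$, and that each sign occurs at least three times. Put $\Gamma=1+\|g\|+\max_j|d_j|$. Then $f$ is the denoiser of a local minimum of the skip class with $v=0$, in which each neuron sits at a kink of $f$ and $0<|\gamma_\ell|\le C\Gamma$.
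\end{lemma}

\begin{proof}
Label the three good kinks $t_1,t_2,t_3$. Place one neuron of each sign $\varepsilon$ at each of them, and one neuron at every other kink. Place the remaining neurons at $t_1$, with $\gamma_\ell=-\sign d_1$. Choose the other coefficients of size $O(\Gamma)$ so that those at $t_j$ sum to $d_j$. The resulting denoiser differs from $f$ by an affine function of norm $O(\Gamma)$.

For the pair at $t_j$, add $z_j$ to the coefficient of the neuron with $\varepsilon=1$ and subtract $z_j$ from the other. This adds $z_j(y-t_j)$ to the denoiser. The vectors $z\in\mathbb R^3$ that cancel the affine difference form a line with direction $(t_2-t_3,t_3-t_1,t_1-t_2)$. On this line we can choose $z=O(\Gamma)$ so large that the two coefficients in each pair have opposite signs. Then at each $t_j$, exactly one coefficient has the sign of $d_j$.

Now perturb all parameters slightly, including $v$. For each cluster put $d_j'=\sum\gamma'_\ell$ and $t_j'=\sum\gamma_\ell'\tau_\ell'/d_j'$. Since $(-u)_+=u_+-u$, the new denoiser is $\tilde f+\chi_1+\chi_2+\chi_3$, where $\tilde f\in\mathcal F_k$ has parameters close to those of $f$ and
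\[
\chi_j(y)=\sum_{\ell\text{ at }t_j}\gamma_\ell'(y-\tau_\ell')_+-d_j'(y-t_j')_+ .
\]
Each $\chi_j$ vanishes outside a small neighborhood of $t_j$. The position of the neuron whose coefficient has the sign of $d_j$ is a convex combination of $t_j'$ and the other positions, with weights proportional to $|d'_j|$ and $|\gamma'_\ell|$. So $d_j\chi_j\le0$ by Jensen's inequality. Also $d_j(\tilde f-f^\star)<0$ near $t_j$, because the kink is good. Hence $\chi_j\cdot(\tilde f-f^\star)\ge0$, and $\cE(\tilde f+\sum_j\chi_j)\ge\cE(\tilde f)\ge\cE(f)$.
\end{proof}

\section{Proofs of the main results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:skip}}

We use only that $f$ is stationary. Recall from the proof of Proposition~\ref{prop:shape} that $f$ is increasing with $f(x_j)=x_j+O(\sigma)$. In particular $r$ is bounded on $[x_1,x_n]$.

\paragraph{Part (ii).} For $i\in\mathcal M$, let $J_i$ be the set of neurons within $\Delta_i/4$ of $\bar x_i$. On this interval $f$ rises by at most $\Delta_i+o(1)$, so its slope is somewhere at most $3$. Proposition~\ref{prop:shape}(b) then gives
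\[
\sum_{\ell\in J_i}|\gamma_\ell|\ge\frac{\Delta_i^2}{36\sigma^2}-3.
\]
For $\ell\in J_i$, the density $p(\tau_\ell)$ is negligible and $\PP(Y\in H_\ell)\ge\min(i,n-i)/n-o(1)$. Apply \eqref{eq:lowerS} to $\bigcup_iJ_i$, and note that $2/36^2>2^{-10}$.

\paragraph{Part (i).} Let $x_i$ be $\delta$-memorized. By symmetry assume $i<n$. Take $y_1\in W_i$ in an $i$-pure piece and put $y_2=x_{i+1}-\Delta_i/4$. A piece starting in $(y_2,x_{i+1})$ is $(i+1)$-pure or contains $x_{i+1}$, so its slope is at most $1+o(1)$ by \eqref{eq:slopeone}. Since $f$ rises by $\Delta_i-o(1)$ on $[y_1,x_{i+1}]$, some piece starting in $[y_1,y_2]$ has slope at least $1/2$.

The set $J$ of neurons located at kinks in $[y_1,y_2]$ therefore has $\sum_J|\gamma_\ell|\ge1/3$. These neurons satisfy $\PP(Y\in H_\ell)\ge c$. A kink $\tau\in[y_1,x_i+\Delta/4]$ is an endpoint of an $i$-pure piece, so $r(\tau)$ is negligible. At the other kinks in $[y_1,y_2]$, $p(\tau)$ is negligible. Apply \eqref{eq:lowerS}. \qed

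\subsection{Proof of Theorem~\ref{thm:examples}}\label{app:examples}

We construct two spline minima that satisfy the hypotheses of Lemma~\ref{lem:embed}, with $\Gamma=O(1)$ and $\Gamma=O(\sigma^{-2})$ respectively, and with $rp$ negligible at all kinks. The sharpness bounds then follow from \eqref{eq:upperS}. The weights satisfy $|w_\ell|=O(\sigma^{-4})<A$, so the resulting parameters are also local minima of the plain class.

\paragraph{Every other point.} If $n$ is even, put $x_{n+1}=x_n+\Delta$ and $\Delta_n=\Delta$. Consider lines $g_1,\dots,g_n$ of the following form. For odd $i$, require $\|g_i-x_i\|\le\sigma^3$. For even $j$, let $g_j$ be the line through
\[
(x_{j-1}+\sigma u_j^-,\;x_{j-1})\quad\text{and}\quad(x_{j+1}-\sigma u_j^+,\;x_{j+1}),\qquad u_j^\pm\in[1,U].
\]
Let $f\in\mathcal F_{n-1}$ follow $g_1,\dots,g_n$ in order, switching where they intersect. Choose $f$ to minimize $\cE$, or equivalently $\sum_ie_i$, over this compact family. We show that no constraint is active.

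For even $j$, we have $g_j(x_j+\sigma z)=x_j+\sigma K_j(\zeta_j+z)$, where
\[
K_j=\Big(1-\frac{\sigma(u_j^-+u_j^+)}{\Delta_{j-1}+\Delta_j}\Big)^{-1},\qquad
\zeta_j=\frac{\Delta_{j-1}u_j^+-\Delta_ju_j^-}{\Delta_{j-1}+\Delta_j}.
\]
Put $\Psi(u)=\E[(Z-u)_+^2]\le e^{-u^2/2}$. Uniformly over the family, and up to $O(\sigma^2)$,
\[
e_j=K_j^2(1+\zeta_j^2)\quad(j\text{ even}),\qquad
e_i=K_{i-1}^2\Psi(u_{i-1}^+)+K_{i+1}^2\Psi(u_{i+1}^-)\quad(i\text{ odd}),
\]
where terms with index $0$ or $n+1$ are omitted. The choice $u_j^-=2\sqrt U\Delta_{j-1}/\Delta$, $u_j^+=2\sqrt U\Delta_j/\Delta$ gives $\zeta_j=0$ and $\sum_ie_i=\lfloor n/2\rfloor+O(\sigma\sqrt U)$. At the minimizer, therefore, each of the nonnegative quantities $K_j^2-1$, $\zeta_j^2$, $\Psi(u_j^-)$ and $e_i$ ($i$ odd) is $O(\sigma\sqrt U)$. This gives the stated values of the $e_i$.

The bound on $K_j$ gives $u_j^\pm=O(\sqrt U)<U$. The bounds on $\Psi(u_j^-)$ and $\zeta_j$ give $u_j^\pm\to\infty$. So the constraints on the even lines are inactive.

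For odd $i$, the piece $I$ of $g_i$ is $i$-pure, so $\|P_I-x_i\|<\sigma^3$. Moving $g_i$ toward $P_I$ is feasible. Since $f$ is continuous at its kinks, the derivative of $\cE$ in that direction is $-2\int_I(g_i-P_I)^2p$. Hence $g_i=P_I$, and this constraint is inactive too. The $n$ lines are local coordinates on $\mathcal F_{n-1}$, so $f$ is a spline minimum. We have $\Gamma=O(1)$, and $r$ is negligible at every kink.

It remains to find good kinks. Let $i\in\{3,5,7\}$, and let $[a,b]$ be the piece of $g_i$. The slope of $f$ drops at $a$ and rises at $b$. On $[a,b]$, the probability $q=\PP(X\ne x_i\mid Y=y)$ is $o(1)$. The quantity $\sigma^6f^{\star\prime\prime\prime}(y)$ is the fourth conditional cumulant of $X$, which is at least $cq-Cq^2>0$. Thus $r'''<0$ on $[a,b]$. By Lemma~\ref{lem:pure}(a), $r$ has two interior zeros $\xi_1,\xi_2$. If $r(a)\le0\le r(b)$, the third divided difference of $r$ at $a,\xi_1,\xi_2,b$ would be nonnegative, a contradiction. So $a$ or $b$ is good.

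\paragraph{All points.} We first check that $\cE$ attains its infimum on $\mathcal F_k$, a fact of the type proved by \citet{chui1977}. Along a subsequence of a minimizing sequence, the knots converge in $[-\infty,\infty]$, and the lines converge on each interval between distinct limit knots. By Fatou's lemma, $\cE$ at the limit function is at most the infimum. This function can jump only at a point $t$ where at least two knots have merged.

Let $r_-\ne r_+$ be the one-sided residuals at such a jump, with $|r_-|\ge|r_+|$, say. Use the two knots to interpolate linearly on $[t-\epsilon,t]$. This changes $\cE$ by
\[
\epsilon\,p(t)\big[(r_-^2+r_-r_++r_+^2)/3-r_-^2\big]+o(\epsilon)<0 .
\]
Doing so at every jump would give an element of $\mathcal F_k$ below the infimum. So there is no jump.

Let $f$ minimize $\cE$ on $\mathcal F_{2n-2}$. Comparison with $f_0$ shows that its risk is at most $e^{-c/\sigma^2}$. It is stationary, so Proposition~\ref{prop:shape} provides $n$ pure pieces and $n-1$ steep ones. These are all of its pieces. Thus $f$ has exactly $2n-2$ kinks, all near the midpoints, where $rp$ is negligible. Lemma~\ref{lem:pure}(a) gives $\Gamma=O(\sigma^{-2})$.

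Let $[a,b]$ be the steep piece near $\bar x_i$. It contains a point $\xi$ with $\V[X\mid Y=\xi]\ge\Delta_i^2/36$. Only $x_i$ and $x_{i+1}$ have non-negligible conditional probability there, so $\PP(X=x_{i+1}\mid Y=\xi)\ge c$. As $|a-\xi|=O(\sigma^2)$, a bound of the same form holds at $a$. Hence $f^\star(a)\ge x_i+c$, while $f(a)=x_i+o(1)$. The slope rises at $a$, so $a$ is good. This gives $n-1\ge3$ separated good kinks. \qed

\medskip
In the skip class with $m=2n-2$, the last spline needs only one neuron per kink. For equally spaced points, $|\gamma_\ell|\le\sup f^{\star\prime}=(1+o(1))\Delta^2/(4\sigma^2)$. Then \eqref{eq:upperS} gives $S\le(\frac12+o(1))n^2\Delta^4\sigma^{-8}$, as claimed after Theorem~\ref{thm:skip}.

\subsection{Proof of Theorem~\ref{thm:plain}}\label{app:plain}

Suppose the theorem fails for every $\nu$. Then there is a sequence of critical points of the plain class, with $\nu\to\infty$ and $\sigma\to0$, such that
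\begin{equation}\label{eq:contra}
\cE(f)\le\sigma^\nu,\qquad S(\theta)\le\frac2{\nu\sigma^8U^2}.
\end{equation}
In this proof, purity is defined with $h=\sigma^2U\min(\nu^{1/4},U)$.

There are at most $m+1$ pieces, and we pass to subsequences freely. We may thus assume that all combinatorial data are constant, that all points considered converge in $[-\infty,\infty]$, and that each quantity considered is either negligible or $\succeq1$ in absolute value. A piece is \emph{short} if its length is negligible and \emph{long} otherwise. It is \emph{distant} if its distance to the sample tends to infinity. We write $f_I$ for the line of $f$ on a piece $I$.

For affine $g$, put $\Lambda(g)=\int rg\,p$. If $\Lambda=0$, then $f$ is stationary, and the proof of Theorem~\ref{thm:skip}(ii) contradicts \eqref{eq:contra}. So $\Lambda\ne0$. We will show that $\Lambda$ dictates the signs of the neurons at the ends of the ramps, and that a plain network with those signs cannot represent $f$.

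\paragraph{Step 1: first-order conditions.}
By \eqref{eq:first}, two neurons with nonzero weights, equal positions and opposite signs would force $\Lambda=0$. So each kink $\tau$ has a well-defined sign $\varepsilon(\tau)$. Say that $\tau$ \emph{faces} $t$ if $\varepsilon(\tau)(t-\tau)>0$. With $d_\tau$ the jump of the slope at $\tau$, the absence of a skip connection means that
\begin{equation}\label{eq:rep}
f(t)-t=\sum_{\tau\text{ facing }t}d_\tau|t-\tau|\qquad\text{for all }t.
\end{equation}
Each term is, up to sign, the difference at $t$ of the two lines that meet at $\tau$.

For a piece $I=[a,b]$, put $\kappa_I=(\varepsilon(b)-\varepsilon(a))/2\in\{0,\pm1\}$, where $\varepsilon(\pm\infty)=\pm1$. Adjacent pieces cannot have the same nonzero $\kappa$. Let $q_I$ be the affine function with $\int_Iq_Ig\,p=\Lambda(g)$ for all affine $g$. Then \eqref{eq:first} gives
\begin{equation}\label{eq:kappa}
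\int_Irg\,p=\kappa_I\Lambda(g),\qquad f_I=P_I+\kappa_Iq_I .
\end{equation}
Let $L(t)=\Lambda(y\mapsto y-t)$ and $\lambda=\|L\|$. Let $y_0$ be the zero of $L$, with $y_0=\infty$ if $\Lambda(1)=0$. For finite $y_0$ we have $L(t)=\Lambda(1)(y_0-t)$. Note that $\Lambda(L)=0$. So if $y_0$ is not interior to $I$, then $q_I$ vanishes at the barycenter $z$ of $|L|p\mathbf 1_I$, and
\begin{equation}\label{eq:q}
q_I(t)=\frac{L(z)\,(t-z)}{\int_I(y-z)^2p}.
\end{equation}

\paragraph{Step 2: blocks.}
The bound on the weights gives $|r'|\preceq1$. Together with \eqref{eq:contra}, this makes $rp$ negligible on bounded sets: if $|r(y)|p(y)\succeq1$, then $r^2p\succeq1$ on an interval of length $\succeq1$ around $y$. In particular $f=x_i+\negl$ within $2\sigma$ of $x_i$. Applying \eqref{eq:lowerS} to all neurons in $[x_1,x_n]$ bounds the variation of $f'$ there by $C+C/(\sqrt\nu\sigma^2U)$. Since $f'$ has negligible average on $[x_1,x_1+\sigma]$,
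\begin{equation}\label{eq:lip}
|f'|=o(1/h)\quad\text{on }[x_1,x_n].
\end{equation}

Let $I$ be a piece meeting $[x_i-\sigma,x_i+\sigma]$. It lies within $2\sigma$ of $x_i$ or covers a length $\sigma$ of that range. So $f-x_i$ is negligible on bounded subsets of $I$. Also $I$ is $i$-pure. Otherwise it would come within $\sqrt{\sigma^2+h}$ of another sample point, giving $\cE(f)\succeq e^{-h/(2\sigma^2)}\ge\sigma^{\nu^{1/4}}$, against \eqref{eq:contra}.

For a piece $I\subset(x_i,x_{i+1})$ with center $z_I$, the quantity
\[
\dist(x_{i+1},I)^2-\dist(x_i,I)^2=2(\Delta_i-|I|)(\bar x_i-z_I)
\]
decreases from each piece to the next. So the $i$-pure pieces form an interval $B_i\supset[x_i-\sigma,x_i+\sigma]$, which we call a \emph{block}. Let $N_i=[a_i,b_i]$ be the interval between $B_i$ and $B_{i+1}$, possibly a point. The pieces in $N_i$ are not pure. They therefore satisfy $|z_I-\bar x_i|\le\sqrt h$, and $|z_I-\bar x_i|\le h/\Delta_i$ if $|I|\le\Delta_i/2$. Using these two bounds in turn, we see that if $N_i$ has at least two pieces, it lies within $Ch$ of $\bar x_i$.

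\paragraph{Step 3: at most one piece departs from its block.}
Call a non-distant piece $I\subset B_i$ \emph{flat} if $f-x_i$ is negligible on bounded subsets of $I$. Move away from $x_i$ within $B_i$, and suppose that $f-x_i$ is negligible at the near endpoint of $I$. If $y_0$ is not interior to $I$, then $I$ is flat, by \eqref{eq:kappa}, \eqref{eq:q} and Lemmas~\ref{lem:weight}(a) and~\ref{lem:pure}(b). So the first non-flat piece that we meet has $y_0$ in its interior. There is at most one such piece overall, and we call it \emph{exceptional}.

Suppose it exists. By symmetry, write it as $I_*=[a,a']\subset B_k$ with $a>x_k$. Its length and the absolute value of its slope $K_*$ are $\succeq1$, and
\[
\|\kappa_{I_*}q_{I_*}-K_*(y-a)\|=\negl.
\]
Integrate against $p$ and $(y-a)p$ on $I_*$, and use Lemma~\ref{lem:weight}(a). This yields three facts:
\begin{itemize}
\item $\kappa_{I_*}\Lambda(1)$ is nonzero and has the sign of $K_*$;
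\item $\lambda\succeq\varphi_k(a)$;
\item $y_0$ is at distance $\succeq1$ from each bounded endpoint of $I_*$.
\end{itemize}

If $a'$ is bounded, the next piece $J$ is not in $B_k$. Indeed, otherwise $\kappa_Jq_J(a')$ would be nonzero with the sign of $K_*$. By \eqref{eq:q} it has the sign of $\kappa_J\Lambda(1)$, so $\kappa_J=\kappa_{I_*}\neq0$, which is impossible. Hence $a'=a_k$ if $k<n$, and $a'$ is unbounded if $k=n$. All other non-distant pure pieces are flat.

Suppose $k<n$ and $N_k$ has at least two pieces. The function $f$ rises by $\Delta_k-o(1)$ on $[a,b_k]$, so \eqref{eq:lip} and Step 2 give $(\bar x_k-a)/h\to\infty$. On $N_k$, therefore, $p=\negl\,\varphi_k(a)=o(\lambda)$, and $r$ is bounded. By \eqref{eq:kappa}, all pieces of $N_k$ have $\kappa=0$. If instead $N_k$ has at most one piece, $[a,b_k]$ contains at most three kinks. In both cases,
\begin{equation}\label{eq:allbutone}
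\text{all kinks in $[a,b_k]$, except possibly one, have the same sign.}
\end{equation}

\paragraph{Step 4: ramps.}
Call a gap $[x_i,x_{i+1}]$ \emph{regular} if it does not contain the exceptional piece. In a regular gap, $f(a_i)=x_i+\negl$ and $f(b_i)=x_{i+1}+\negl$. By \eqref{eq:lip}, $|N_i|/h\to\infty$. So $N_i$ is a single piece, with slope $K_i\ge1-o(1)$ and center $z_i=\bar x_i+o(|N_i|)$. In particular $a_i<\bar x_i<b_i$.

Apply Lemma~\ref{lem:ramp} to $N_i$. By \eqref{eq:bary}, $y_-$ and $y_+$ are within $o(|N_i|)$ of $a_i$ and $b_i$: use the first bound if $|N_i|\ge\Delta_i/2$, and the second otherwise. By \eqref{eq:kappa},
\[
\kappa_{N_i}L(t)=M_-(y_--t)-M_+(y_+-t).
\]
Taking $t=z_i$ and $t=y_\pm$ gives
\begin{equation}\label{eq:rampsign}
\kappa_{N_i}L(z_i)<0,\qquad\lambda\succeq\varphi_i(a_i)+\varphi_{i+1}(b_i).
\end{equation}
It follows that
\begin{equation}\label{eq:cross}
\varphi_j\preceq\lambda\quad\text{on }B_i,\qquad j\ne i.
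\end{equation}
Across a regular gap this holds because $a_i<\bar x_i<b_i$. Across the exceptional gap it holds because $\varphi_{k+1}(a')\le\varphi_k(a)\preceq\lambda$, by purity of $I_*$.

We also get $\lambda\ge e^{-C/\sigma^2}$. Since $|r(y)|\preceq1+|y|$, equation \eqref{eq:kappa} then shows that distant pieces have $\kappa=0$.

\paragraph{Step 5: short pieces.}
We claim that a short piece $I\subset B_i$ at distance $\succeq1$ from $y_0$ has $\kappa_I=0$. Suppose not. Then $I$ is not distant. The block contains a long piece. By moving toward it through short pieces, we may assume that $I$ shares a kink $\tau$ with a piece $J\subset B_i$ that is long or has $\kappa_J=0$. By \eqref{eq:q} and Lemma~\ref{lem:weight}(a),
\[
|q_I(\tau)|\,p(\tau)\succeq\lambda/|I|^2 .
\]
On the other hand, $|g(\tau)|p(\tau)\preceq\lambda$ for each of the lines $g=P_I-x_i$, $g=P_J-x_i$ and $g=\kappa_Jq_J$. On a short piece, $p$ is nearly constant, so the projection of $f^\star-x_i$ is bounded by $C\sup|f^\star-x_i|$, and \eqref{eq:cross} applies. If $J$ is long, Lemma~\ref{lem:weight}(b) gives $\|g\|^2p(\tau)\preceq\int_Jg^2p$ for its two lines. The last integral equals $\int_Jg(f^\star-x_i)p$ or $\kappa_J\Lambda(g)$, and both are $\preceq\lambda\|g\|$.

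Continuity of $f$ at $\tau$ now gives $|q_I(\tau)|p(\tau)\preceq\lambda$. This is impossible, since $|I|$ is negligible.

Consequently, for every non-exceptional piece $I\subset B_i$,
\begin{equation}\label{eq:lines}
f_I(t)=x_i+\negl
\end{equation}
at all bounded $t$, unless $I$ is short and at negligible distance from $y_0$. That can happen only if there is no exceptional piece. In that case \eqref{eq:lines} still holds when $t-y_0$ is negligible, because $I$ is flat and $|f'|\preceq1$.

\paragraph{Step 6: the contradiction.}
We evaluate \eqref{eq:rep} at a bounded point $t$, chosen as follows.
\begin{enumerate}
\item[(A)] If there is no exceptional piece, let $t$ be the point of $\bigcup_iB_i$ nearest to $y_0$. If $y_0$ is unbounded, take $t=x_n$ instead.
\item[(B)] If there is one and $k=n$, let $t=a$.
\item[(C)] If there is one and $k<n$, let $t$ be a kink in $[a,b_k]$ such that all other kinks of this interval have the same sign. It exists by \eqref{eq:allbutone}.
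\end{enumerate}
In each case \eqref{eq:lines} holds at $t$. In case (B) it holds for $I_*$ as well.

Consider a regular gap. The kinks $a_i$ and $b_i$ have opposite signs, and $t\notin(a_i,b_i)$. By \eqref{eq:rampsign} and \eqref{eq:lines}, their total contribution to \eqref{eq:rep} is, up to a negligible term,
\[
K_i|t-a_i|\quad\text{if }L(z_i)(t-z_i)>0,\qquad-K_i|t-b_i|\quad\text{if }L(z_i)(t-z_i)<0.
\]
The sign of $L(z_i)(t-z_i)$ is the same for all regular gaps. Indeed, either $t$ and $y_0$ lie on the same side of each such $z_i$, or $t=x_n$ and $L$ has constant sign on $[x_1,x_n]$. Hence the total contribution $Q$ of the regular gaps satisfies
\[
|Q|\ge\Sigma(t)-o(1),\qquad\Sigma(t):=\sum_{i=1}^{n-1}\dist\big(t,[x_i,x_{i+1}]\big).
\]
Here we used that the exceptional gap, if there is one, contains $t$.

Kinks between two pieces of a block that both satisfy \eqref{eq:lines} contribute negligibly. In cases (A) and (B), $t$ lies in a block $B_j$ and $f(t)=x_j+o(1)$, so \eqref{eq:rep} reads $x_j-t=Q+o(1)$. In case (C), the contributions of the kinks in $[a,b_k]$ telescope to $f(t)-x_j+o(1)$. Here $j=k$ if their common sign is $+1$, and $j=k+1$ if it is $-1$. So the same equation holds. In all cases,
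\[
|x_j-t|\ge\Sigma(t)-o(1),
\]
and no sample point lies strictly between $t$ and $x_j$.

But for any such $t$ and $x_j$ we have $\Sigma(t)\ge|x_j-t|+c$. This is clear outside $[x_1,x_n]$. On $[x_1,x_n]$ we have $\Sigma(t)=\sum_{i=2}^{n-1}|t-x_i|$. On an interior gap, this exceeds the length of the gap by at least $\Delta$. On the two extreme gaps, it exceeds the length of the gap by a positive constant, by \eqref{eq:outlier}. This contradiction completes the proof. \qed

\end{document}
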